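# Rounds of K-Cuts: Split Rank Bounds Independent of the Number of Variables

Claude

*Autonomous unpublished manuscript*

---

A *k-cut* is the Gomory mixed integer cut of an integer multiple of a tableau row. Allow integer combinations of the rows of any basis, and call the addition of all the resulting cuts a *round*; one round gives the split closure. Consider a pure integer program with integer data, $m$ equations and arbitrary variable bounds, whose constraint and objective coefficients are at most $\Delta$ in absolute value. We prove that its integrality gap is closed completely after a number of rounds polynomial in $m$ and $\log\Delta$. This number does not depend on the number of variables, the right-hand side or the bounds. For a knapsack problem it is polylogarithmic in the largest weight or profit. The best earlier general bound was polynomial in the length of the whole input. We also give a lower bound that is almost linear in $m\log\Delta$. When the variables are bounded, approximate versions hold for arbitrary real objectives and for mixed integer programs.

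(*Integer Programming; Gomory Mixed Integer Cut; K-cut; Split Rank; Knapsack Problem*)

---

## 1. Introduction

Gomory's mixed integer cut [15] is read off one row of a simplex tableau. Cornuéjols, Li and Vandenbussche [12] multiplied the row by an integer $k$ beforehand and called the result a k-cut. On random knapsack problems with up to 10000 variables, the cuts with $k\le 50$ closed much more of the integrality gap than Gomory's cut alone. With five or more constraints they added little, and the authors left this contrast unexplained. They ended by pointing to integer combinations of several rows.

Taken to its limit, this procedure uses every integer combination of rows from every basis, feasible or not. By results of Nemhauser and Wolsey [20], Cornuéjols and Li [10], and Andersen, Cornuéjols and Li [1], these cuts describe the split closure of Cook, Kannan and Schrijver [9]. We call this operation a round. The number of rounds needed to obtain an inequality is its *split rank*. The experiments in [12] suggest a question: is this number governed by the number of constraints rather than by the number of variables?

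The classical bounds grow with the number $n$ of variables. For 0-1 programs, $n$ rounds suffice by a theorem of Balas [2], and Cornuéjols and Li [11] showed that $n$ can be necessary. For general integer programs, Cook, Gerards, Schrijver and Tardos [8] gave a bound that does not involve the right-hand side but is exponential in $n$. In the mixed case the rounds converge [13, 21] but need not terminate [9].

Bhardwaj and Narayanan recently proved that the split rank of a rational pure integer polyhedron is polynomial in its input length, first in fixed dimension [5] and then in general [4]. This settled a conjecture of Basu, Conforti, Di Summa and Jiang. Their general bound is of the order of the ninth power of the input length.

Programs with $m$ equations and coefficients at most $\Delta$ have mainly been studied through dynamic programming [14, 22]. After equal columns are merged, such a program can still have $(2\Delta+1)^{m+1}$ variables. The rank bounds above are therefore at least exponential in $m\log\Delta$, which is essentially the number of bits in one column.

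In this paper we show that the rank is polynomial in the size of one column. Sections 2 and 3 prepare the proof. The main result, Theorem 2 in Section 4, concerns pure integer programs with integer data. If the constraint matrix and a valid inequality have integer coefficients at most $\Delta$ in absolute value, then the inequality has split rank
$$O\big(m^{23}\log^{13}(2m\Delta)\big).$$
Variable bounds are not counted in $m$, so 0-1 programs are covered. For a knapsack problem with integer weights and profits at most $\Delta$, the bound is $O(\log^{13}2\Delta)$. Theorem 4 shows that $\Omega(m\log\Delta/\log(m\log\Delta))$ rounds can be needed, so $m\log\Delta$ determines the worst case up to a polynomial. If every variable has range at most $U$, then a number of rounds polynomial in $m$ and $\log(n\Delta U/\varepsilon)$ closes a fraction $1-\varepsilon$ of the gap for every real objective (Theorem 3). Section 5 gives a bound of the same form for reaching additive error $\varepsilon$ in bounded mixed integer programs with integer data.

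These are worst-case statements about complete rounds. They identify the number of constraints as the parameter that matters, in line with [12], but they do not predict the percentages measured there. They also do not bound the number of cuts in a round.

As in [4, 5], we shrink a bound on the violation of the inequality geometrically. The new ingredient is a concave potential whose range is only polylogarithmic in $n$. It is an entropy, weighted at each point by a short list of integer multipliers. Its analysis uses three known tools: dissociated sets from additive combinatorics [24], lattice transference [3, 17], and the Fourier method for proving that a linear system has an integer solution, as used for example in [6, 19].

## 2. Rounds of k-cuts and split cuts

This section fixes the notation, records two properties of rounds, and gives two examples.

We study the program (IP)
$$\begin{aligned}&\text{Min } cx\\ \text{s.t. }&Ax=b,\quad l\le x\le u,\\ &x\in Z^n,\end{aligned}$$
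where $A$ is an integer matrix with $m\ge1$ rows and columns $a_1,\dots,a_n$, the vectors $b$ and $c$ are integer, $l_j\in Z\cup\{-\infty\}$ and $u_j\in Z\cup\{+\infty\}$. Inequality constraints are brought to this form by integer slacks. The integer $\Delta\ge1$ bounds the absolute values of the entries of $A$ and $c$, and $P$ is the feasible set of the LP relaxation.

We write $\|t\|$ for the distance from a real number $t$ to $Z$, and $|g|$ for the Euclidean length of a vector $g$. We put $e(t)=\exp(2\pi it)$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

DEFINITION 1. *Let $Q\subseteq R^n$ be convex and let $I$ be the set of integer variables. A split is a pair $(\alpha,\alpha_0)\in Z^n\times Z$ with $\alpha$ supported on $I$. Put $Q^{(0)}=Q$ and*
$$Q^{(r+1)}=\bigcap_{(\alpha,\alpha_0)}\operatorname{conv}\{x\in Q^{(r)}:\ \alpha x\le\alpha_0\ \text{ or }\ \alpha x\ge\alpha_0+1\}.$$
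*The split rank of an inequality is the least $r$ for which it is valid for $Q^{(r)}$.* □

The proofs use only this description of a round. All variables are integer unless stated otherwise.

LEMMA 1. *Let $\varphi$ be an affine map with $\varphi(Q)\subseteq\bar Q$. Suppose that every integer variable of $\bar Q$ is given by an affine function, with integer coefficients, of the integer variables of $Q$. Then $\varphi(Q^{(r)})\subseteq\bar Q^{(r)}$ for all $r$.*

PROOF. A split for $\bar Q$ pulls back to a split for $Q$, and $\varphi$ preserves convex combinations. Apply induction on $r$. □

LEMMA 2. *Let $x\in Q^{(r+1)}$, and let $\alpha\in Z^n$ be supported on $I$ with $\|\alpha x\|\ge\frac18$. Then there is a vector $v$ with $x\pm v\in Q^{(r)}$ and $\alpha v=\frac18$.*

PROOF. Take $\alpha_0=\lfloor\alpha x\rfloor$. The point $x$ lies on a segment of $Q^{(r)}$ whose ends are on opposite sides of this split. On that segment $\alpha$ takes both values $\alpha x\pm\frac18$. □

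The following examples show that two familiar weaker procedures admit no bound polynomial in $m$ and $\log\Delta$.

EXAMPLE 1 (general integer case)

Let $t$ be a positive integer and consider
$$x_1\le 2tx_2,\qquad x_1+2tx_2\le 2t,\qquad x_1\ge0.$$
The valid inequality $x_1\le0$ needs $\Omega(t)$ rounds of Chvátal-Gomory cuts [23, Chapter 23]. Here $m=2$ and $\Delta=2t$. □

EXAMPLE 2 (0-1 case)

Let $n$ be odd and consider $2(x_1+\dots+x_n)=n$ with $0\le x\le1$. By Grigoriev's theorem [16], the lift-and-project hierarchies, including the sum-of-squares hierarchy, need $\Omega(n)$ rounds to prove infeasibility. Here $m=1$ and $\Delta=2$. One split on $x_1+\dots+x_n$ suffices. □

## 3. Choosing the multipliers

Throughout this section we fix an integer system
$$Ax=b,\qquad x\in B=\prod_{j=1}^n[0,u_j],\tag{1}$$
with positive integers $u_j$, and we assume that **(1) has no integer solution**. We construct a concave function on $B$ with small range. For every solution $x$ of (1), we then find a split that cannot be crossed from $x$ without a definite loss in this function.

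Fix an integer $M\ge4$ such that
$$M\ge\sum_j u_j\qquad\text{and}\qquad M>\sum_j|a_{ij}|u_j\quad\text{for all } i.\tag{2}$$
Put
$$L=\lceil m\log_2M\rceil,\qquad D=200^2L^3,\qquad R=2DL\ln M+2,\qquad V=2LR.$$
Then $L\ge2$ and $V=O(m^5\log^6M)$.

A *multiplier* is a row vector $k\in Z^m$ taken modulo $M$. There are at most $2^L$ multipliers. Let $\theta_j(k)$ be the number in $[-\frac12,\frac12)$ that is congruent to $ka_j/M$ modulo 1. These numbers are the signed fractional parts of the coefficients of the combined row $(k/M)Ax=(k/M)b$.

The *span* of a set $S$ of multipliers consists of the sums $\sum_{k\in S}\epsilon_kk$ with $\epsilon_k\in\{0,1,-1\}$. The set $S$ is *dissociated* if its $2^{|S|}$ subset sums are distinct modulo $M$. A dissociated set has at most $L$ elements. It stays dissociated when a multiplier outside its span is added.

For $t\in[0,u_j]$ and $p=t/u_j$, let
$$h_j(t)=-u_j\big(p\ln p+(1-p)\ln(1-p)\big),\qquad \omega_j(t)=u_jp(1-p).$$

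LEMMA 3. *(i) $2\omega_j(t)\le h_j(t)\le2\omega_j(t)\ln M+u_j/M$.*

*(ii) If $t\pm v\in[0,u_j]$, then*
$$h_j(t)-\tfrac12\big(h_j(t+v)+h_j(t-v)\big)\ge\frac{v^2}{2\omega_j(t)}.$$
*When $\omega_j(t)=0$ we have $v=0$, and the right side is read as 0.*

PROOF. (i) The lower bound follows from $-\ln p\ge1-p$ and $-\ln(1-p)\ge p$. For the upper bound, assume by symmetry that $0<p\le\frac12$. Then $-(1-p)\ln(1-p)\le p$ and
$$-p\ln p=p\ln M+p\ln\frac1{pM}\le p\ln M+\frac1M-p.$$
Add these inequalities and use $p\le2p(1-p)$.

(ii) Up to a constant, $h_j(t)$ equals $-t\ln t-(u_j-t)\ln(u_j-t)$. For $|s|\le1$ we have $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$. So the two terms contribute at least $v^2/(2t)$ and $v^2/(2(u_j-t))$, whose sum is $v^2/(2\omega_j(t))$. □

The total entropy $\sum_jh_j(x_j)$ can be of order $n$, which is too large for our purpose. We count the entropy of a variable only to the extent that a few selected multipliers give it a nonzero fractional part.

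DEFINITION 2. *For a pair $\sigma=(S,T)$ of dissociated sets and for $x\in B$, let*
$$W_j(\sigma)=\min\Big\{1,\ \sum_{k\in S}|\theta_j(k)|+D\sum_{k\in T}\theta_j(k)^2\Big\},$$
$$f_\sigma(x)=\sum_jW_j(\sigma)h_j(x_j)+R\,(4L-|S|-|T|),\qquad \Phi(x)=\min_\sigma f_\sigma(x).$$
*A pair that attains the minimum is optimal at $x$. The variable $j$ is light if $W_j(\sigma)<1$, and heavy otherwise.* □

As a minimum of concave functions, $\Phi$ is concave. Since $|S|,|T|\le L$ and the pair of empty sets is allowed,
$$V\le\Phi(x)\le2V.\tag{3}$$
When $x$ and $\sigma$ are fixed, we write $W_j=W_j(\sigma)$ and $\omega_j=\omega_j(x_j)$. The sets of light and heavy variables are denoted by $J$ and $H$.

LEMMA 4. *Let $\sigma=(S,T)$ be optimal at $x\in B$.*

*(i) $2\sum_jW_j\omega_j\le V$.*

*(ii) If $x\pm v\in B$, then $\Phi(x)-\frac12\big(\Phi(x+v)+\Phi(x-v)\big)\ge\frac1V\big(\sum_jW_j|v_j|\big)^2$.*

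*(iii) If $\sum_{j\in J}\omega_j|\theta_j(k)|\le DL$, then $k$ is in the span of $S$.*

*(iv) If $\sum_{j\in J}\omega_j\theta_j(k)^2\le L$, then $k$ is in the span of $T$.*

PROOF. (i) We have $\sum_jW_jh_j(x_j)+V\le f_\sigma(x)\le2V$. Now use Lemma 3(i).

(ii) We have $\Phi\le f_\sigma$ on $B$, with equality at $x$. By Lemma 3(ii), the left side is at least $\sum_jW_jv_j^2/(2\omega_j)$. The claim follows from (i) and the Cauchy-Schwarz inequality.

(iii) and (iv). Suppose that $k$ is outside the span, and add it to $S$ or to $T$, respectively. Each $W_j$ increases by some $d_j\in[0,1]$, and $d_j=0$ on $H$. On $J$ we have $d_j\le|\theta_j(k)|$ in case (iii) and $d_j\le D\theta_j(k)^2$ in case (iv). In both cases $\sum_jd_j\omega_j\le DL$. By Lemma 3(i) and (2), the value $f_\sigma(x)$ changes by at most
$$2DL\ln M+1-R=-1.$$
This contradicts optimality. □

The next lemma is, up to its constant, Banaszczyk's sharpening [3] of a theorem of Håstad [17]. We include a proof.

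LEMMA 5. *Let $E\subset R^d$, $d\ge1$, be a full-dimensional closed ellipsoid centered at 0, and let $N(g)=\max_{y\in E}gy$. If $z+E$ contains no integer point, then some $g\in Z^d$ satisfies $\|gz\|\ge\frac14$ and $N(g)\le\frac{d+2}2$.*

PROOF. Let $\rho(y)$ be the distance from $y$ to $Z^d$ in the norm whose unit ball is $E$. On the torus $R^d/Z^d$, put $F=\max\{0,1-2\rho\}$, and let $\nu$ be the volume of $\{\rho<\frac12\}$.

The Voronoi cell of 0 is a convex fundamental domain on which $\rho$ equals the norm. Hence $\{\rho<\frac t2\}$ has volume at least $t^d\nu$ for $0\le t\le1$, and
$$\int F^2\ge\nu\int_0^12(1-t)t^d\,dt=\frac{2\nu}{(d+1)(d+2)}.$$
Since $\rho(z)>1$, we have $F(y)F(y+z)=0$ for all $y$. Parseval's identity and $|e(t)-1|\le2\pi\|t\|$ give
$$4\pi^2\sum_g|\hat F(g)|^2\|gz\|^2\ge\int\big(F(y+z)-F(y)\big)^2dy=2\int F^2\ge\frac{4\nu}{(d+2)^2}.$$
Almost everywhere, $N(\nabla F)\le2$ on $\{\rho<\frac12\}$ and $\nabla F=0$ elsewhere. As $N^2$ is a quadratic form, Parseval's identity also gives
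$$4\pi^2\sum_g|\hat F(g)|^2N(g)^2=\int N(\nabla F)^2\le4\nu.$$
Comparing the two sums, we find $g\ne0$ with $\|gz\|\ge N(g)/(d+2)>0$.

If $\|gz\|<\frac14$, multiply $g$ by the least integer $q$ with $q\|gz\|\ge\frac14$. Then $q\|gz\|<\frac12$, so both $\|gz\|$ and $N(g)$ are multiplied by $q$. The bound on $N(g)$ now follows from $\|gz\|\le\frac12$. □

We can now find the required split.

LEMMA 6. *Let $x$ satisfy (1) and let $\sigma=(S,T)$ be optimal at $x$. Then there are $\alpha\in Z^n$ and $\lambda\in R^m$ such that*
$$\|\alpha x\|\ge\tfrac18\qquad\text{and}\qquad|\alpha_j-\lambda a_j|\le W_j\quad\text{for all } j.\tag{4}$$

PROOF. *Step 1: the heavy variables.* For $j\in H$, let $y_j$ be an integer nearest to $x_j$. Suppose that $\sum_{j\in H}|x_j-y_j|\ge\frac18$. Choose a minimal subset of $H$ on which this sum is at least $\frac18$. The sum on that subset is at most $\frac58$. Let $\alpha_j$ be the sign of $x_j-y_j$ on the subset and 0 elsewhere. Then (4) holds with $\lambda=0$. From now on we assume that
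$$\sum_{j\in H}|x_j-y_j|<\tfrac18,\tag{5}$$
and we put $b'=b-\sum_{j\in H}a_jy_j$.

*Step 2: a space of low dimension.* Write $T=\{k_1,\dots,k_d\}$ with fixed integer representatives, so that $d\le L$. Define vectors in $R^d$ by
$$t_j=\big(\theta_j(k_i)\big)_{i=1}^d\quad(j\in J),\qquad z=\sum_{j\in J}x_jt_j-\big(k_ib'/M\big)_{i=1}^d.$$
Light variables satisfy $|t_j|<D^{-1/2}$. For $g\in Z^d$ let $k(g)=\sum_ig_ik_i$. If $|g|\le\frac12\sqrt D=100L^{3/2}$, then $|gt_j|<\frac12$, and therefore
$$\theta_j(k(g))=gt_j\quad(j\in J),\qquad\sum_{j\in J}\theta_j(k(g))\,x_j-\frac{k(g)b'}M=gz.\tag{6}$$
Consider the zonotope and the ball
$$C=\Big\{\sum_{j\in J}v_jt_j:\ |v_j|\le\omega_j/2\Big\},\qquad C_0=\Big\{w\in R^d:\ |w|\le\frac1{8\sqrt L}\Big\}.$$

*Step 3: the set $z+C+C_0$ contains no integer point.* Suppose that it contains one. This includes the case $d=0$. Then there are numbers $x'_j$ $(j\in J)$ with $|x'_j-x_j|\le\omega_j/2$ such that
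$$z'=z+\sum_{j\in J}(x'_j-x_j)t_j$$
is within distance $1/(8\sqrt L)$ of $Z^d$. Since $\omega_j\le\min\{x_j,u_j-x_j\}$, we have $x'_j\in[0,u_j]$. The function $\omega_j(\cdot)$ is 1-Lipschitz, so $\omega'_j=\omega_j(x'_j)$ lies between $\frac12\omega_j$ and $\frac32\omega_j$.

Let $Y_j$ $(j\in J)$ be independent binomial variables with $u_j$ trials and mean $x'_j$. By Fourier inversion,
$$\Pr\Big[\sum_{j\in J}a_jY_j\equiv b'\pmod M\Big]=M^{-m}\sum_k\Psi(k),\tag{7}$$
where the sum runs over all multipliers and
$$\Psi(k)=\mathbb E\;e\Big(\sum_{j\in J}\theta_j(k)Y_j-\frac{kb'}M\Big).$$
We have $\Psi(0)=1$. The other multipliers are of two kinds.

First suppose that $\sum_{j\in J}\omega_j\theta_j(k)^2>L$. For $|\theta|\le\frac12$,
$$|1-p+p\,e(\theta)|^2=1-4p(1-p)\sin^2\pi\theta\le\exp\big(-16p(1-p)\theta^2\big).$$
Hence $|\Psi(k)|\le\exp\big(-8\sum_{j\in J}\omega'_j\theta_j(k)^2\big)\le\exp(-4L)$. Together these terms have absolute value at most $2^L\exp(-4L)<1$.

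Next suppose that $\sum_{j\in J}\omega_j\theta_j(k)^2\le L$. By Lemma 4(iv), $k\equiv k(g)$ for some $g\in\{0,1,-1\}^d$. Thus $|g|\le\sqrt L$. By (6), $|\theta_j(k)|\le\sqrt{L/D}=1/(200L)$ on $J$, and
$$\Psi(k)=e(gz')\prod_{j\in J}\mathbb E\;e\big(\theta_j(k)(Y_j-x'_j)\big).$$
Since $\|gz'\|\le\frac18$, the argument of $e(gz')$ is at most $\pi/4$ in absolute value.

To bound the argument of the product, let $X$ be a Bernoulli variable with mean $p$, and let $|s|\le1$. The real part of $\mathbb E\exp(is(X-p))$ is at least $\cos1>\frac12$. Its imaginary part equals $\mathbb E[\sin(s(X-p))-s(X-p)]$, which is at most $|s|^3p(1-p)/6$ in absolute value. So its argument is at most $|s|^3p(1-p)/3$ in absolute value. Apply this to every trial with $s=2\pi\theta_j(k)$. The argument of the product is then at most
$$\frac{8\pi^3}3\sum_{j\in J}\omega'_j|\theta_j(k)|^3\le\frac{8\pi^3}3\cdot\frac32\cdot\frac L{200L}=\frac{\pi^3}{50}<\frac\pi4$$
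in absolute value. Therefore $\Psi(k)$ has nonnegative real part.

It follows that the probability (7) is positive. Together with the values $y_j$ $(j\in H)$, this gives an integer point $y\in B$ with $Ay\equiv b\pmod M$. By (2), every entry of $Ay-b=A(y-x)$ is less than $M$ in absolute value. So $Ay=b$, contrary to the assumption on (1). This proves the claim of Step 3, and it shows that $d\ge1$.

*Step 4: the multiplier.* By John's theorem [18], applied in the linear span of the symmetric polytope $C$, there is a possibly degenerate ellipsoid $E_1$ centered at 0 with $E_1\subseteq C\subseteq\sqrt d\,E_1$. Let $N_1$ be its support function, and put
$$N(g)=\Big(N_1(g)^2+\frac{|g|^2}{64L}\Big)^{1/2}.$$
This is the support function of a full-dimensional ellipsoid $E$. Since $N(g)\le N_1(g)+|g|/(8\sqrt L)$, we have $E\subseteq C+C_0$.

By Step 3 and Lemma 5, there is $g\in Z^d$ with $\|gz\|\ge\frac14$ and $N(g)\le\frac{d+2}2\le L$. In particular $|g|\le8L^{3/2}$, so (6) applies to $k=k(g)$. Moreover,
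$$\sum_{j\in J}\omega_j|\theta_j(k)|=2\max_{w\in C}gw\le2\sqrt d\,N_1(g)\le2L^{3/2}\le DL.$$
By Lemma 4(iii), $k$ is in the span of $S$. Hence
$$|\theta_j(k)|\le\sum_{k'\in S}|\theta_j(k')|\le W_j\qquad(j\in J).$$
For $j\in H$ we have $|\theta_j(k)|\le\frac12\le W_j$.

Put $\lambda=k/M$ and $\alpha_j=\lambda a_j-\theta_j(k)$. Then $\alpha$ is integer, and the second part of (4) holds. Using $Ax=b$, the definition of $b'$ and (6), we obtain
$$\alpha x=\lambda b-\sum_j\theta_j(k)x_j\equiv-gz-\sum_{j\in H}\theta_j(k)(x_j-y_j)\pmod1.$$
By (5), $\|\alpha x\|\ge\frac14-\frac1{16}>\frac18$. □

## 4. The number of rounds

We now turn Lemma 6 into rank bounds. In the next lemma the last variable measures the violation of the inequality to be proved, so it may be negative on $Q$. We allow a general set $I$ of integer variables for use in Section 5.

LEMMA 7. *In the setting of Section 3, let $Q\subseteq\{x:Ax=b\}$ be convex, and suppose that every $x\in Q$ with $x_n\ge0$ lies in $B$. Suppose also that, for every $x\in Q\cap B$ and every pair optimal at $x$, (4) has a solution with $\alpha$ supported on $I$. Then $x_n<1$ on $Q^{(r)}$ whenever $r>128V^2\ln(2M^2)$. This threshold is $O(m^{10}\log^{13}M)$.*

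By Lemma 6, the second hypothesis always holds in the pure case.

PROOF. Let
$$\tau_r=\frac{M^2}V\Big(1-\frac1{128V^2}\Big)^r.$$
We show by induction that
$$x_n^2\le\tau_r\Phi(x)\qquad\text{for all }x\in Q^{(r)}\cap B.\tag{8}$$
For $r=0$ this follows from (2) and (3).

Let $x\in Q^{(r+1)}\cap B$. Take an optimal pair and a solution of (4) with $\alpha$ supported on $I$. Lemma 2 gives $v$ with $x\pm v\in Q^{(r)}$ and $\alpha v=\frac18$. Since $Av=0$,
$$\sum_jW_j|v_j|\ge\sum_j(\alpha_j-\lambda a_j)v_j=\tfrac18.$$

Suppose that $|v_n|\le x_n$. Then $x\pm v\in B$. Average (8) over these two points, and apply Lemma 4(ii) and (3). This gives
$$x_n^2\le x_n^2+v_n^2\le\tau_r\Big(\Phi(x)-\frac1{64V}\Big)\le\tau_{r+1}\Phi(x).$$

Suppose instead that $|v_n|>x_n$, and put $v'=(x_n/|v_n|)v$. The points $x\pm v'$ lie in $Q^{(r)}$ and have last coordinates $0$ and $2x_n$, so they lie in $B$. Averaging (8) over them and using concavity gives $2x_n^2\le\tau_r\Phi(x)$. Again $x_n^2\le\tau_{r+1}\Phi(x)$.

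This proves (8). For the stated values of $r$, it gives $x_n^2\le2V\tau_r<1$ at every point of $Q^{(r)}$ with $x_n\ge0$. □

We return to (IP). Call the inequality $cx\ge\beta$ *tight* if either $\beta$ is the optimal value of (IP), or $P$ has no integer point and $(c,\beta)=(0,1)$. Every inequality $cx\ge\beta$ that is valid for $P\cap Z^n$ follows from a tight one with the same $c$ or with $c=0$.

LEMMA 8. *Let $cx\ge\beta$ be tight. Suppose that $\{x\in P:cx\le\beta\}$ lies in a box with integer vertices whose sides are at most $U$, where $U$ is a positive integer. Then the inequality has split rank $O(m^{10}\log^{13}(2n\Delta U))$.*

PROOF. We may assume that $P\ne\emptyset$. Eliminate the variables with $l_j=u_j$. The box can then be chosen inside $\{l\le x\le u\}$, with all sides between 1 and $U$. After an integer translation, its lower corner is 0.

Append the variable $s=2\beta-1-2cx$, and let $Q$ be the image of $P$ under $x\mapsto(x,s)$. At a point of $Q$ with $s\ge0$, the vector $x$ lies in the box. We also have $s\le2nΔU$ there, because either the box contains an optimal integer solution or $s=1$. The system
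$$Ax=b,\qquad2cx+s=2\beta-1,\qquad x\text{ in the box},\qquad0\le s\le2n\Delta U$$
has no integer solution, and it satisfies (2) with $M=4n\Delta U+1$.

By Lemmas 7 and 1, $cx>\beta-1$ holds on $P^{(r)}$ for some $r=O(m^{10}\log^{13}M)$. The split $(c,\beta-1)$ then gives $cx\ge\beta$ on $P^{(r+1)}$. □

The bounded case follows at once.

THEOREM 1. *Assume that $u_j-l_j\le U$ for all $j$, where $U$ is a positive integer, and that the entries of $A$ and $c$ are integers at most $\Delta$ in absolute value. If $cx\ge\beta$ is valid for $P\cap Z^n$, then its split rank is $O(m^{10}\log^{13}(2n\Delta U))$.* □

We now remove the dependence on $n$ and $U$.

THEOREM 2. *Let $P=\{x:Ax=b,\ l\le x\le u\}$ have $m$ equations, an integer right-hand side, and integer or infinite bounds. Assume that the entries of $A$ and $c$ are integers at most $\Delta$ in absolute value. If $cx\ge\beta$ is valid for $P\cap Z^n$, then its split rank is*
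$$O\big(m^{23}\log^{13}(2m\Delta)\big).$$
*If $P$ has no integer point, then this many rounds make it empty.*

PROOF. We may assume that $P\ne\emptyset$ and that the inequality is tight. Call a number *small* if its absolute value is at most $(2m\Delta)^{O(m)}$. We change the program in four steps. Each step maps $P$ into the new polyhedron by an integer affine map, under which our inequality is the pullback of a tight inequality. By Lemma 1, it suffices to bound the rank for the last program.

*Step 1.* Let $\bar A$ be $A$ with the row $c$ appended. Replace each group of variables having the same column of $\bar A$ by their sum, and add their bounds. Integer points are mapped onto integer points. Now $n\le(2\Delta+1)^{m+1}$ is small.

*Step 2.* The LP relaxation has an optimal solution $x^*$. Indeed, either $c=0$, or (IP) has a finite optimum, which excludes a rational recession direction of negative cost.

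We use the proximity theorem of [8]. Suppose that a linear program in $n$ variables has an integer inequality matrix whose subdeterminants are at most $\delta$ in absolute value, and that both it and its integer version have optimal solutions. Then every optimal LP solution is within $n\delta$ of an optimal integer solution in the maximum norm. For our constraints, with any subset of the bounds, we can take $\delta=(m\Delta)^m$.

Delete every bound at distance more than $n\delta$ from $x^*$. The point $x^*$ stays optimal for the LP. If the relaxed integer program is feasible, it has an optimal solution within $n\delta$ of $x^*$, and this solution satisfies the deleted bounds. Thus the inequality stays tight. Translate by $-\lfloor x^*\rfloor$. Now $b$, $\beta$ and all finite bounds are small.

*Step 3.* Suppose that $P$ has an integer recession direction $w$ with $cw=0$ and with $w_j\ne0$ for some variable that has a finite bound. Delete that bound. Adding a large integer multiple of $w$ takes any point of the new polyhedron into the old one at the same cost. So the inequality stays tight and the LP stays bounded.

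Repeat this as long as possible. Since a rational cone is generated by integer vectors, every recession direction of cost 0 is then supported on the set $F$ of variables without bounds.

*Step 4.* The columns of $\bar A$ indexed by $F$ generate a lattice. Choose a maximal linearly independent set of these columns. The lattice has a basis whose vectors are combinations of the chosen columns with coefficients in $[0,1]$. Its basis matrix $G$ therefore has entries at most $(m+1)\Delta$ in absolute value. Write $\bar A_F=G\Gamma$, where $\Gamma$ is an integer matrix that is surjective on integer vectors. Replace $x_F$ by the free variables $\Gamma x_F$, whose columns are those of $G$. Integer points are again mapped onto integer points.

In the resulting program, $\{x\in P:cx\le\beta\}$ is bounded. A recession direction of this set has cost 0, because the LP is bounded. By Step 3 it is supported on the free variables. It is then zero, because the columns of $G$ are independent.

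At a vertex of this polytope, all but at most $m+1$ variables are at finite bounds. The others solve a nonsingular integer system with entries at most $(m+1)\Delta$ and a small right-hand side. By Cramer's rule they are small. Thus Lemma 8 applies with a small number of variables, small coefficients and a small box. The logarithm in its bound is $O(m\log(2m\Delta))$. □

For $m=1$, Theorem 2 shows that $O(\log^{13}2\Delta)$ rounds close the gap of any 0-1, bounded or unbounded knapsack problem with integer weights and profits at most $\Delta$.

The integer hull of a rational polyhedron is described by inequalities of polynomial encoding length [23, Chapter 17]. So Theorem 2 also implies that split rank is polynomial in the input length. That consequence is the theorem of [4], where the exponent is smaller.

The experiments in [12] measure the fraction of the gap that is closed. For this measure, the size of the objective coefficients is irrelevant.

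THEOREM 3. *Assume that $u_j-l_j\le U$ for all $j$, where $U$ is a positive integer, that the entries of $A$ are integers at most $\Delta$ in absolute value, and that $P\cap Z^n\ne\emptyset$. Let $0<\varepsilon<1$. There is $r=O(m^{10}\log^{13}(2n\Delta U/\varepsilon))$ such that, for every real vector $c$,*
$$\min\{cx:x\in P^{(r)}\}-z_{LP}\ge(1-\varepsilon)(z_{IP}-z_{LP}),$$
*where $z_{LP}$ and $z_{IP}$ are the minima of $cx$ over $P$ and over $P\cap Z^n$.*

PROOF. We may assume that $\gamma=z_{IP}-z_{LP}>0$. By LP duality, $cx-z_{LP}=\sum_j\bar c_j\bar x_j$ on $P$, where $\bar c_j\ge0$ and $\bar x_j$ is either $x_j-l_j$ or $u_j-x_j$. Put
$$K=\lceil nU/\varepsilon\rceil,\qquad c'_j=\min\{K,\lceil K\bar c_j/\gamma\rceil\}.$$
The inequality $\sum_jc'_j\bar x_j\ge K$ holds at every integer point of $P$. This is clear if $\bar x_j\ge1$ for some $j$ with $c'_j=K$. Otherwise it follows from $\sum_j\bar c_j\bar x_j\ge\gamma$.

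Apply Theorem 1 with $\max\{\Delta,K\}$ in place of $\Delta$. The inequality is valid for $P^{(r)}$, where $r$ is of the stated order and does not depend on $c$. On $P^{(r)}$ we get
$$K\le\frac K\gamma\sum_j\bar c_j\bar x_j+nU,$$
and so $cx-z_{LP}\ge(1-\varepsilon)\gamma$. □

In fixed dimension, the split rank can be of order $\log\Delta$ [7]. The next theorem shows that the product $m\log\Delta$ is needed, up to a logarithmic factor. Its proof uses a standard counting argument for random lattices.

THEOREM 4. *Let $m\ge1$ and $\Delta\ge2$ be integers with $\Delta^m$ sufficiently large. There is a polytope of the form in Theorem 2, with $m$ equations and matrix entries at most $\Delta$ in absolute value, that has no integer point and needs*
$$\Omega\Big(\frac{m\log\Delta}{\log(m\log\Delta)}\Big)$$
*rounds to become empty.*

PROOF. Choose a prime $q$ with $\Delta^m/2<q<\Delta^m$. Let $n$ be the largest integer with $(n+1)^n<q$. Then $n$ is of order $\log q/\log\log q$, and $q\le(n+2)^{n+1}\le8(n+2)n^n$.

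Choose $\gamma_1,\dots,\gamma_n$ independently and uniformly from $\{0,\dots,q-1\}$. For an integer $k\not\equiv0\pmod q$, the residues $k\gamma_j$ are independent and uniform. By comparing volumes, at most $(q/5+n)^n/n!$ integer vectors have 1-norm less than $q/10$. So for large $n$,
$$\Pr\Big[\sum_j\|k\gamma_j/q\|<\tfrac1{10}\Big]\le\frac{(1/5+n/q)^n}{n!}\le\Big(\frac2{3n}\Big)^n<\frac1q.$$
We can therefore fix the $\gamma_j$ so that
$$\sum_j\|k\gamma_j/q\|\ge\tfrac1{10}\qquad\text{for all }k\not\equiv0\pmod q.\tag{9}$$
Since $(n+1)^n<q$, some $\gamma_0\in\{0,\dots,q-1\}$ is not congruent modulo $q$ to any sum $\sum_j\gamma_jx_j$ with $x\in\{0,\dots,n\}^n$.

For $w\in Z^m$ put $\eta(w)=\sum_i\Delta^{i-1}w_i$. Let $a_j$ and $b$ be the vectors of base-$\Delta$ digits of $\gamma_j$ and $\gamma_0$. Let $G$ be the square matrix whose columns are the digit vector of $q$ and the vectors $\mathbf e_{i+1}-\Delta\mathbf e_i$ $(1\le i<m)$, where the $\mathbf e_i$ are unit vectors. The latter vectors generate the kernel of $\eta$. Hence $GZ^m=\{w:\eta(w)\equiv0\pmod q\}$, and the polytope
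$$P=\{(x,y):Ax-Gy=b,\ 0\le x_j\le n\text{ for all }j\}$$
has no integer point. Note that $y=G^{-1}(Ax-b)$ is determined by $x$.

We claim that $P^{(r)}$ contains every point of $P$ with $x\in[10r,n-10r]^n$. This is clear for $r=0$. Consider a split with coefficient vector $(\alpha,\mu)$. The homomorphism $w\mapsto\mu G^{-1}w \bmod 1$ vanishes on $GZ^m$, so it equals $k\eta(w)/q$ for some integer $k$. On $P$ we therefore have
$$\alpha x+\mu y=\theta x+\theta_0,\qquad\theta_j\equiv k\gamma_j/q,\qquad\theta_0\equiv-k\gamma_0/q\pmod1.$$

If $\theta=0$, then $k\equiv0$ by (9). So $\theta_0$ is an integer and the split removes nothing.

If $\theta\ne0$, then $\sum_j|\theta_j|\ge\frac1{10}$, either by (9) or because $\theta$ is integer. The vector $v=10\operatorname{sign}(\theta)$ has $\theta v\ge1$. Take a point with $x\in[10(r+1),n-10(r+1)]^n$ that lies strictly between the two sides of the split. The points determined by $x\pm v$ lie on opposite sides, and they belong to $P^{(r)}$ by induction.

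This proves the claim, so $P^{(r)}\ne\emptyset$ for $r\le n/20$. □

## 5. Extension to the mixed case

Let (MIP) be the program
$$\begin{aligned}&\text{Min } cx\\ \text{s.t. }&Ax=b,\quad0\le x\le u,\\ &x_j\in Z\quad(j\in I),\end{aligned}$$
with $m$ equations and $n$ variables, and let $P$ be its LP relaxation. No finite number of rounds closes the gap in general [9], so we allow an error $\varepsilon$.

It was observed in [12] that large multipliers weaken a k-cut on the continuous variables. The proof below puts this effect to use. We add wide artificial variables that make large multipliers too expensive for the potential. This forces the splits of Lemma 6 to vanish on the continuous variables.

THEOREM 5. *Assume that (MIP) has integer data, that the entries of $A$ and $c$ are at most $\Delta$ in absolute value, and that $1\le u_j\le U$ for an integer $U$. Assume that it is feasible, with optimal value $z^*$, and let $0<\varepsilon<1$. Then $cx\ge z^*-\varepsilon$ has split rank*
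$$O\Big(m^{10}\big(m\log(2m\Delta/\varepsilon)+\log(nU)\big)^{13}\Big).$$

PROOF. Let $K=\lceil2/\varepsilon\rceil$, and let $\beta$ be the largest integer less than $Kz^*$. Append the continuous variable $x_{n+1}=\beta-Kcx$. On $P$ it is at most $\bar U=Kn\Delta U$. It suffices to derive $x_{n+1}<1$, since this gives $Kcx>\beta-1\ge Kz^*-2$.

Write the enlarged equations as $\bar Ax=\bar b$, and give $x_{n+1}$ the bounds 0 and $u_{n+1}=\bar U$. There are $\bar m=m+1$ rows, and the entries are at most $\bar\Delta=K\Delta$ in absolute value. No mixed integer point of the box satisfies the equations. In fact, with $\delta=(\bar m\bar\Delta)^{\bar m}$, every such point satisfies
$$\sum_i|(\bar Ax-\bar b)_i|\ge1/\delta.\tag{10}$$
To see this, fix the integer variables and minimize the left side over the continuous ones. This is a linear program with integer data. Its basis matrices consist of columns of $\bar A$ and signed unit vectors, so their determinants are at most $\delta$ in absolute value. Its optimal value is a positive rational number with denominator at most $\delta$.

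*Discretization.* Let $\Lambda$ be a positive integer, to be chosen below, and let $N=2\bar m\delta\Lambda$. Put $x'_j=x_j$ for $j\in I$ and $x'_j=Nx_j$ for $j\notin I$, and scale the bounds accordingly. Add variables $y_1,\dots,y_{\bar m}\in[0,2\Lambda]$, and consider
$$\sum_{j\in I}N\bar a_jx'_j+\sum_{j\notin I}\bar a_jx'_j+y=N\bar b+\Lambda\mathbf 1.\tag{11}$$
An integer solution of (11) in its box would give a mixed integer point with residual at most $\bar m\Lambda/N<1/\delta$, contradicting (10). So Section 3 applies to (11).

Condition (2) holds with $M=M_0\Lambda$, where $M_0=6\bar m(n+1)\delta\bar\Delta\bar U$. Recall that $V=O(\bar m^5\log^6M)$. Hence we can take $\Lambda$ to be a power of $M_0$, with an absolute constant as exponent, such that
$$\Lambda>2(\bar m\bar\Delta)^2V.\tag{12}$$
Then $\log M=O(m\log(2m\Delta/\varepsilon)+\log(nU))$.

*The splits.* Let $Q$ be the image of $P$ under $x\mapsto(x',y)$ with $y=\Lambda\mathbf 1$, and list $x'_{n+1}$ as the last variable. The set $Q$ satisfies (11), and its points with $x'_{n+1}\ge0$ lie in the box. It remains to check the second hypothesis of Lemma 7.

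Fix a point of $Q$ in the box and an optimal pair $(S,T)$. Let $w_i$ be the weight that Definition 2 gives to $y_i$. This variable has $\omega=\Lambda/2$, so Lemma 4(i) gives $w_i\le V/\Lambda<1$. Its column is a unit vector. Writing $k_i$ now for the $i$-th entry of $k$, we obtain
$$w_i=\sum_{k\in S}\|k_i/M\|+D\sum_{k\in T}\|k_i/M\|^2.$$
For a variable $x'_j$ with $j\notin I$, we have
$$|\theta_j(k)|\le\bar\Delta\sum_i\|k_i/M\|,\qquad\theta_j(k)^2\le\bar m\bar\Delta^2\sum_i\|k_i/M\|^2.$$
Hence $W_j\le\bar m\bar\Delta^2\sum_iw_i$.

Take $(\alpha,\lambda)$ from Lemma 6. Subtract from $\alpha$ the integer combination of the rows of (11) that cancels its coefficients on $y$, and subtract the same integer multipliers from $\lambda$. This preserves (4). The inequalities of (4) for $y$ now read $|\lambda_i|\le w_i$. So for $j\notin I$, by (12),
$$|\alpha_j|\le W_j+\bar\Delta\sum_iw_i\le2(\bar m\bar\Delta)^2V/\Lambda<1.$$
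Thus $\alpha$ is supported on $I$.

Lemmas 7 and 1 give $Nx_{n+1}<1$, and hence $x_{n+1}<1$, after $O(m^{10}\log^{13}M)$ rounds. □

If $c$ vanishes on the continuous variables, take $\varepsilon=\frac12$ and add the split $(c,z^*-1)$. In that case the gap is closed completely.

We have not tried to optimize the exponents, and the true order of growth between Theorems 2 and 4 remains open. We also do not know whether comparable bounds hold when each round uses only the k-cuts of one optimal basis.
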